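# NONCONVEX PRODUCTION GAMES, SMALL SHOCKS AND EXACT CORES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonconvex production game can have an empty core however many players take part. This paper shows that a little uncertainty removes the difficulty. Utility is transferable and the number of goods is fixed. Each cost function is a Lipschitz perturbation of a strongly convex function with bounded Hessian, the bounds being common to all players. Every task and every marginal cost receives an independent Gaussian shock of fixed, arbitrarily small variance, and coalitions compare expected costs. Then every such game with sufficiently many players has a nonempty core, with no deficit and no approximation. This holds even though the duality gap may stay bounded away from zero and shadow prices may fail to exist in almost every state. A core imputation is displayed: price at expected marginal cost, given a forecast of the total task, and split the remainder equally. Neither kind of shock can be omitted.

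2020 *Mathematics Subject Classification*: 91A12, 90C26, 90C15.

*Key words and phrases:* production games, ex ante core, deficit, duality gap, nonconvexity, uplift.

## 1. Introduction

Let $I$ be a set of $n$ producers, and let $C_S$ be the cost that a coalition $S\subseteq I$ bears on its own. Charges $(c_i)$ lie in the *core* when

$$\sum_{i\in I}c_i=C_I\quad\text{and}\quad \sum_{i\in S}c_i\le C_S\ \text{ for all }S\subseteq I. \tag{1}$$

The least subsidy to $I$ that makes (1) solvable is the *minimal deficit*. In a production game, player $i$ has a cost function $f_i$ on $\mathbb R^m$ and a task $e_i\in\mathbb R^m$. A coalition distributes its total task among its members as cheaply as possible.

With convex costs, a shadow price for the total task yields a core element [14], [20]. Flåm [7] asked how much of that convexity is needed; see also [6]. He showed that it suffices for the aggregate cost function to have a subgradient at one point. In general, he bounded the minimal deficit by the duality gap, and by a Shapley–Folkman estimate independent of $n$. What remains is negligible per head, but it need not vanish.

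EXAMPLE 1.1 (Whole units). Let $m=1$, and let $\check f$ interpolate $x^2/2$ linearly between the integers. Every player has task $1/2$ and cost $f(x)=\check f(x)+\operatorname{dist}(x,\mathbb Z)$. Then $C_S=|S|/4+\operatorname{dist}(|S|/2,\mathbb Z)$. For odd $n\ge3$, the coalitions of $n-1$ players force $\sum_ic_i\le n/4$. So the core is empty, and the minimal deficit is $1/2$.

Now add small independent Gaussian shocks to all tasks and marginal costs. The duality gap becomes $\operatorname{dist}(\sum_ie_i,\mathbb Z)$. It is positive almost surely, so there is almost never a shadow price, and its mean tends to $1/4$. For large $n$, the realized game has an empty core with probability bounded away from zero (Example 5.1). Nevertheless, the game of *expected* costs has a nonempty core for every large $n$. ■

The purpose of this paper is to show that the last assertion is a general fact. Theorem 5.1 says the following.

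*Fix $m$, $L\ge1$ and $\sigma>0$. Let each cost function be the sum of an $L$-Lipschitz function and a function with Hessian between $L^{-1}\mathrm{Id}$ and $L\,\mathrm{Id}$. Let all tasks and marginal costs receive independent $N(0,\sigma^2\mathrm{Id})$ shocks. If $n\ge N(m,L,\sigma)$, the game of expected costs has a nonempty core.*

The players may all be different, and their mean tasks are unrestricted. The shocks may be minute compared with the nonconvexities. Beyond existence, the theorem gives an imputation that is computed from the grand coalition's problem alone and satisfies the constraint of every nonempty proper coalition strictly.

The mechanism is as follows. Task shocks average the duality gap over a window of width about $\sqrt n$. Cost shocks make that average almost independent of where the window lies. The gap then acts like a fixed cost, which is best borne only once. The difficulty is one of precision: the margin available against a coalition of $n-1$ players is of order $1/n$, whereas the gap is of order one.

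Earlier results for general large nonconvex games concern approximate cores or equilibria [11], [19], [21], or estimates of the gap [1], [5]. Exact results rest on additional structure, such as suitably increasing returns [17], or on the chance that the gap is zero [10]. Stochastic production and newsvendor games have nonempty cores under convexity [13], [16]. The closest precedent I know is due to Bachrach, Meir, Feldman and Tennenholtz [2], who show by a five-player example that random failures of players can fill an empty core. I know of no earlier theorem giving exact cores for all large games in a class with arbitrary Lipschitz nonconvexities.

Three ingredients are familiar. Dispersed characteristics smooth mean demand [22]. Charges made of a price and an *uplift* are common in electricity markets [9]. Integer programs have value functions with periodic structure [8], [12], of which Theorem 4.1 below is an averaged relative that needs no lattice.

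Section 2 sets up the game and proves two inequalities valid for every $n$. Section 3 studies the convexified cost, and Section 4 the duality gap. Section 5 proves the main theorem and shows that both kinds of shock are needed.

For a family of vectors $(x_i)$, write $x_S:=\sum_{i\in S}x_i$. A star denotes Fenchel conjugation, and $\|\cdot\|_p$ is the $L^p$ norm. The letters $\alpha$ and $K$ denote positive constants that depend only on $(m,L,\sigma)$ and may change from line to line. Numbered constants stay fixed, and $K_\varepsilon$, $K_p$, $K_r$ also depend on the indicated parameter.

## 2. Production games with shocks

DEFINITION. For $L\ge1$, the class $\mathcal F_L$ consists of all functions $f=q+\phi$ on $\mathbb R^m$ such that $q\in C^2$, $L^{-1}\mathrm{Id}\le\nabla^2q\le L\,\mathrm{Id}$, and $\phi$ is $L$-Lipschitz.

This class is closed under addition of linear functions. Any Lipschitz function on a bounded set extends to a member of some $\mathcal F_L$.

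EXAMPLE 2.1 (Discrete activities). A producer chooses an activity $a$ from an abstract nonempty set, pays $k(a)$ and obtains output $b(a)$. Suppose $k$ is real-valued and bounded below, and $|b|\le r$. Any imbalance is settled at a penalty $h\in\mathcal F_L$, for instance $h(u)=L|u|+|u|^2/2$. The resulting cost
$$f(x)=\inf_a\{k(a)+h(x-b(a))\}$$
belongs to $\mathcal F_{L(1+r)}$. Indeed, if $h=q+\phi$, each $h(\cdot-b(a))-q$ is $L(1+r)$-Lipschitz. Start-up costs, minimum loads and integer decisions are therefore all admitted. ■

Henceforth $f_i\in\mathcal F_L$ and $\bar e_i\in\mathbb R^m$ are given, and $\xi_i,\omega_i$, $i\in I$, are independent $N(0,\sigma^2\mathrm{Id})$ vectors. Player $i$ has task $e_i=\bar e_i+\xi_i$ and cost $f_i(x)-\langle\omega_i,x\rangle$. Coalitions form before the shocks are seen and produce afterwards. Thus

$$V_S(u):=\min\Big\{\sum_{i\in S}[f_i(x_i)-\langle\omega_i,x_i\rangle]:x_S=u\Big\},\qquad C_S:=E\,V_S(e_S), \tag{2}$$

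with $C_\emptyset=0$. The expectations are finite because $V_S$ grows at most quadratically in $(u,\omega)$. The profit function of $S$ is
$$\Pi_S(y):=V_S^*(y)=\sum_{i\in S}f_i^*(y+\omega_i).$$
The *duality gap* and its mean are
$$\Gamma:=V_I-V_I^{**},\qquad \delta:=E\,\Gamma(e_I).$$

Prices will depend on a forecast of the total task. Fix $\varepsilon\in(0,1/4]$, take an independent $\xi_0\sim N(0,n\sigma^2\mathrm{Id})$, and put
$$M:=\bar e_I+(1-\varepsilon)\xi_I+\sqrt{\varepsilon(1-\varepsilon)}\,\xi_0,\qquad \zeta:=e_I-M.$$
The error $\zeta\sim N(0,\varepsilon n\sigma^2\mathrm{Id})$ is independent of $(M,\omega)$. Define the smoothed cost and the price by

$$U(u):=E[V_I(u+\zeta)\mid\omega],\qquad Y:=\nabla U(M). \tag{3}$$

So $Y$ is the expected marginal cost, given $M$ and $\omega$. As in [7], charge each player the value of his task less his price-taking profit:
$$c_i(Y):=E[\langle Y,e_i\rangle-f_i^*(Y+\omega_i)].$$
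Call $R_S:=C_S-\sum_{i\in S}c_i(Y)$ the *uplift* of $S$. The proposed imputation is

$$c_i:=c_i(Y)+R_I/n. \tag{4}$$

Throughout, $\theta:=|S|/n$ and $T:=I\setminus S$. The charges (4) sum to $C_I$, and

$$C_S-c_S=R_S-\theta R_I. \tag{5}$$

Moreover, $R_S=E\,\mathcal L_S(e_S,Y)$, where
$$\mathcal L_S(u,y):=V_S(u)-\langle y,u\rangle+\Pi_S(y)\ge V_S(u)-V_S^{**}(u)\ge0.$$
In particular $R_I\ge\delta$, and this would be so for any other state-contingent price.

PROPOSITION 2.1 (A bound for every coalition). *Let $\kappa:=E\langle Y,\xi_I\rangle$. Then $R_S\ge(\sqrt\theta-\theta)\kappa$.*

*Proof.* The pairs $(\omega,e_S)$ and $(\omega,\bar e_S+\sqrt\theta\,\xi_I)$ have the same law. By Fenchel's inequality,
$$C_S=E\,V_S(\bar e_S+\sqrt\theta\,\xi_I)\ge E[\langle Y,\bar e_S+\sqrt\theta\,\xi_I\rangle-\Pi_S(Y)].$$
The centered vector $\xi_S-\theta\xi_I$ is independent of $Y$, so
$$\sum_{i\in S}c_i(Y)=E[\langle Y,\bar e_S+\theta\xi_I\rangle-\Pi_S(Y)].$$
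Subtract. ■

Let $x_i(y)$ be a measurably chosen maximizer of $\langle y+\omega_i,\cdot\rangle-f_i$.

PROPOSITION 2.2 (A bound for large coalitions). *Suppose $\theta\ge2\varepsilon$. Let $G$ be an independent standard Gaussian vector, and put*

$$\tau:=\sigma^2|T|\big(\theta-\varepsilon(1+\theta)\big),\qquad v:=x_T(Y)-\bar e_T-(1-\theta)(M-\bar e_I)+\sqrt\tau\,G. \tag{6}$$

*Then*
$$R_S-R_I\ge E[U(M+v)-U(M)-\langle Y,v\rangle].$$

*Proof.* Letting the members of $T$ maximize profit shows that $\mathcal L_S(u,y)\ge\mathcal L_I(u+x_T(y),y)$. Next,
$$e_S=\bar e_S+\theta(M-\bar e_I)+\theta\zeta+(\xi_S-\theta\xi_I).$$
The last two terms are independent of each other and of $(M,\omega)$. Their sum has variance
$$n\sigma^2[\theta^2\varepsilon+\theta(1-\theta)]=\varepsilon n\sigma^2+\tau$$
in each coordinate. Given $(M,\omega)$, the vector $e_S+x_T(Y)$ therefore has the law of $M+v+\zeta$. Hence
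$$R_S\ge E[U(M+v)-\langle Y,M+v\rangle+\Pi_I(Y)].$$
With $v=0$, the right side equals $R_I$. ■

Proposition 2.2 points to the property that matters, namely convexity of the smoothed aggregate cost $U$. The next two sections supply enough of it.

## 3. The convexified cost

PROPOSITION 3.1 (A single player). *Let $f=q+\phi\in\mathcal F_L$.*

(a) *Every $x\in\partial f^*(p)$ satisfies $|x-\nabla q^*(p)|\le L^2$.*

(b) *If $x$ maximizes $\langle p,\cdot\rangle-f$, then $d\mapsto f(x+d)-\langle p,d\rangle$ is $L(2+r)$-Lipschitz on $\{|d|\le r\}$.*

(c) *The function $\pi(y):=E f^*(y+\omega_i)$ is smooth, with $\alpha\,\mathrm{Id}\le\nabla^2\pi\le K\,\mathrm{Id}$ and $|\nabla^3\pi|\le K$.*

*Proof.* A maximizer satisfies $|p-\nabla q(x)|\le L$. This gives (b). It also gives (a), because $\nabla q^*$ is $L$-Lipschitz and $\partial f^*(p)$ is the convex hull of the maximizers.

By (a), $f^*-q^*$ is $L^2$-Lipschitz, while $L^{-1}\mathrm{Id}\le\nabla^2q^*\le L\,\mathrm{Id}$. Differentiating the Gaussian kernel yields the upper bounds in (c).

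For the lower bound, fix a unit vector $w$. Along any segment of length $4L^3$ in direction $w$, the derivative $\partial_wf^*$ increases by at least $4L^2-2L^2\ge2$. So the nonnegative measure $\partial_w^2f^*$ has mass at least $\alpha$ on the cylinder with center $y$, axis $w$, length $4L^3$ and radius $1$. The density of $y+\omega_i$ is bounded below on that cylinder, whence $\partial_w^2\pi(y)\ge\alpha$. ■

The Shapley–Folkman lemma [21] says that a point of $\sum_i\operatorname{conv}A_i\subseteq\mathbb R^m$ is a sum of points $a_i\in\operatorname{conv}A_i$, all but at most $m$ of which lie in $A_i$. Its standard consequence [1], [7] takes the following form here.

PROPOSITION 3.2 (Bounded gap). *For every nonempty $S$, we have $0\le V_S-V_S^{**}\le K$.*

*Proof.* Take $y\in\partial V_S^{**}(u)$, so that $u\in\sum_{i\in S}\partial f_i^*(y+\omega_i)$. By the lemma and Proposition 3.1(a), there are profit-maximizing outputs whose sum is within $2mL^2$ of $u$. Let one player absorb the difference. By Proposition 3.1(b),
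$$V_S(u)\le\langle y,u\rangle-\Pi_S(y)+K=V_S^{**}(u)+K.\quad■$$

It is convenient to measure outputs from $x_i^0:=\nabla f_i^*(\omega_i)$, the almost surely unique supply at price zero. These vectors are independent, and $|x_i^0-\nabla q_i^*(0)|\le L^2+L|\omega_i|$. Hence

$$\|x_S^0-Ex_S^0\|_p\le K_p\sqrt{|S|}\qquad(p<\infty). \tag{7}$$

The loss from a deviation $d$, and its conjugate, are the nonnegative functions
$$\ell_i(d):=f_i(x_i^0+d)-f_i(x_i^0)-\langle\omega_i,d\rangle,$$
$$\psi_i(y):=\ell_i^*(y)=f_i^*(\omega_i+y)-f_i^*(\omega_i)-\langle y,x_i^0\rangle.$$
Both vanish at the origin. Put $\Psi_S:=\sum_{i\in S}\psi_i$ and
$$\Lambda_S(v):=\min\Big\{\sum_{i\in S}\ell_i(d_i):d_S=v\Big\}=V_S(x_S^0+v)+\Pi_S(0).$$
Since $\Lambda_S^{**}=\Psi_S^*$,

$$\Lambda_S\le\Psi_S^*+K,\qquad \Lambda_I(v)=\Psi_I^*(v)+\Gamma(x_I^0+v). \tag{8}$$

Finally, let
$$\rho_i(r):=\max\{|d|:d\in\partial\psi_i(y),\ |y|\le r\}$$
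be the largest supply response to a price of size at most $r$. Then $\rho_i(r)\le2L^2+Lr$ and $\psi_i(y)\le|y|\rho_i(|y|)$. Consequently,

$$\ell_i(d)\ge\psi_i^*(d)\ge r|d|-r\rho_i(r)\qquad(r>0). \tag{9}$$

PROPOSITION 3.3 (The response of a coalition). *For $|S|=k\ge1$ there is a random variable $W_S\ge1$, with $P(W_S>t)\le Ke^{-\alpha t}$, such that simultaneously for all $r,y,v$,*

$$\sum_{i\in S}\rho_i(r)\le K(kr+W_S),\qquad \Psi_S(y)\le K\Big(k|y|^2+\frac{W_S^2}{k}\Big), \tag{10}$$

$$\frac{\alpha|v|^2-KW_S^2}{k}\le\Psi_S^*(v)\le K\,\frac{|v|^2+W_S^2}{k}. \tag{11}$$

*Proof.* Proposition 3.1(c) gives $4\alpha_1|y|^2\le E\psi_i(y)\le K|y|^2$, where we may take $\alpha_1\le1/(4L)$. If $|y|\le r$ and $0\ne d\in\partial\psi_i(y)$, convexity and nonnegativity give
$$r|d|\le\psi_i(y+rd/|d|)\le\sum_{y'\in\{-2r,2r\}^m}\psi_i(y').$$
Thus $E\rho_i(r)\le K_1r$, where we may take $K_1\ge L$.

Call a radius $r$ *regular* if
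$$\sum_{i\in S}\rho_i(r)\le2K_1kr\quad\text{and}\quad\Psi_S(y)\ge\alpha_1kr^2\ \text{ whenever }|y|=r.$$
Every $r\ge8L^3$ is regular, because Proposition 3.1(a) implies $\psi_i(y)\ge|y|^2/(2L)-2L^2|y|$.

For $r\le8L^3$ we have $\rho_i(r)\le K$, and $\psi_i\le Kr$ on the sphere of radius $r$. By Chernoff's bounds, the first condition fails with probability at most $e^{-\alpha kr}$. The same is true of the inequality $\Psi_S(y)\ge2\alpha_1kr^2$ at any given point of the sphere. Apply this on a net of mesh $\alpha_1r/(2K_1)$, which needs only boundedly many points. Under the first condition, $\Psi_S$ is $2K_1kr$-Lipschitz on the ball. So $r$ is irregular with probability at most $Ke^{-\alpha kr}$.

Let $W_S$ be the least $2^j$, $j\ge0$, such that all radii $2^l/k$ with $l\ge j$ are regular. Summation gives the tail bound. Monotonicity of $\rho_i$ gives the first part of (10), which implies the second. Since $\Psi_S$ is nondecreasing along rays,
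$$\Psi_S(y)\ge\tfrac14\alpha_1\big(k|y|^2-W_S^2/k\big).$$
Conjugating the two bounds on $\Psi_S$ gives (11). ■

Call a sequence of games, all with the same $m,L,\sigma$, *convergent* if $n\to\infty$ and
$$n^{-1}\nabla^2E\Pi_I(0)\to H.$$
By Proposition 3.1(c), every sequence with $n\to\infty$ has a convergent subsequence, and $\alpha\,\mathrm{Id}\le H\le K\,\mathrm{Id}$. From here to the end of Section 4, limits refer to a convergent sequence. Write $X\approx X'$ when $X-X'\to0$ in probability, and put $Q(w):=\frac12\langle w,H^{-1}w\rangle$.

PROPOSITION 3.4 (Quadratic limit). *Locally uniformly in $w$, in probability,*
$$\Psi_I(w/\sqrt n)\to\tfrac12\langle w,Hw\rangle\quad\text{and}\quad\Psi_I^*(\sqrt n\,w)\to Q(w).$$

*Proof.* For fixed $w$, the mean of $\Psi_I(w/\sqrt n)$ has the stated limit by Proposition 3.1(c). Its summands are independent, nonnegative and uniformly $O(n^{-1/2})$, so its variance tends to zero.

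Realize all the games on one probability space. Every subsequence has a further subsequence along which convergence holds almost surely on a countable dense set. For finite convex functions this implies locally uniform convergence. The conjugates then also converge locally uniformly, since the limit has a finite conjugate [15, Theorems 7.17 and 11.34]. ■

## 4. The duality gap levels out

On the scale $\sqrt n$, both terms of $\Lambda_I$ in (8) are of order one. So the gap could, a priori, destroy the curvature just found. This section shows that after averaging it does not.

The first step is combinatorial. Its proof combines the usual rounding of a basic solution with simultaneous Diophantine approximation.

PROPOSITION 4.1 (Completing a sparse set). *For $A,\beta>0$ and $p\in\mathbb N$ there is $\eta>0$, independent of $n$, with the following property. Let $b_i\in\mathbb R^p$, $i\in I$, satisfy $|b_i|\le A$ and $|b_I|\le A$. Let $D\subseteq I$ be random, with $P(i\in D)\le\eta$ for every $i$. Then, with probability at least $1-\beta$, some $J\supseteq D$ has $|b_J|\le\beta$.*

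*Proof.* Choose $\gamma\in(0,1/2)$ with $(2A+p)\gamma\le\beta$. Partition the ball of radius $A$ into $k$ cells of diameter at most $\gamma$. Let $n_j$ count the indices $i$ with $b_i$ in cell $j$.

Put $\nu:=\lceil k/\gamma\rceil^k$ and $\lambda_0:=\gamma/\nu$. By Dirichlet's approximation theorem, there is $\lambda\in\{\lambda_0,2\lambda_0,\dots,\nu\lambda_0\}$ such that every $\lambda n_j$ is within $\gamma/k$ of an integer.

Append to $b_i$ the indicator vector of its cell, obtaining $u_i\in\mathbb R^{p+k}$. Let $Z_S:=\sum_{i\in S}[-1,1]u_i$, and let $\|\cdot\|$ be the norm on the span of the $u_i$ whose unit ball is $Z_I$. The dual norm of a functional $\varphi$ is $\sum_i|\varphi(u_i)|$. By Auerbach's lemma, there is a basis of unit vectors whose coordinate functionals $\varphi_l$ have norm one. Therefore
$$\sum_i\|u_i\|\le\sum_l\sum_i|\varphi_l(u_i)|\le p+k.$$

Take $\eta:=\beta\lambda_0/(2p+2k)$. By Markov's inequality, $\sum_{i\in D}\|u_i\|\le\lambda_0/2$ with probability at least $1-\beta$. On that event, $Z_D\subseteq(\lambda_0/2)Z_I$. As $Z_I=Z_D+Z_{I\setminus D}$, comparing support functions gives $Z_{I\setminus D}\supseteq\frac12Z_I$. Thus $Z_D\subseteq\lambda Z_{I\setminus D}$, and we can write
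$$(1-\lambda)u_D=\sum_{i\notin D}s_iu_i,\qquad |s_i|\le\lambda.$$
Setting $a_i=\lambda-s_i$ off $D$ shows that the polytope
$$\Big\{a\in[0,1]^I:\ a_i=1\text{ on }D,\ \sum_ia_iu_i=\lambda u_I\Big\}$$
is nonempty.

Take an extreme point $a$. The $u_i$ with fractional $a_i$ are linearly independent. If $r_j$ of them belong to cell $j$, it follows that $\sum_j(r_j-1)_+\le p$.

The coordinates in cell $j$ sum to $\lambda n_j$. So its fractional coordinates can be rounded to $0$ or $1$ while changing their sum by at most $\gamma/k$. Comparing the affected $b_i$ with one of them shows that this moves $\sum_ia_ib_i$ by at most $A\gamma/k+(r_j-1)_+\gamma$. The rounded vector is the indicator of a set $J\supseteq D$, and
$$|b_J|\le\lambda|b_I|+(A+p)\gamma\le\beta.\quad■$$

PROPOSITION 4.2 (Freezing a few players). *Let $D\subseteq I$ be random. Suppose that, given $\omega$, the events $\{i\in D\}$ are independent, with probabilities $p_i$ satisfying $\max_ip_i\approx0$. Then, for each $w$,*
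$$\Lambda_{I\setminus D}(\sqrt n\,w)\approx\Lambda_I(\sqrt n\,w).$$

*Proof.* Put $v=\sqrt n\,w$. Since $\ell_i(0)=0$, we have $\Lambda_{I\setminus D}\ge\Lambda_I$.

When $\max p_i\le1/2$, enlarge $D$ by independent coin tosses to a set $D'$ that, given $\omega$, is uniformly distributed over the subsets of $I$. Then $P(i\in D\mid\omega,D')\le2p_i$. On the remaining event, whose probability tends to zero, simply draw $D'$ uniformly. Thus $D'$ is independent of $\omega$, and $|I\setminus D'|\ge n/3$ with probability tending to one. By (8) and (11), $\Lambda_{I\setminus D'}(v)$ is bounded in probability.

Fix $A>0$ and $\beta\in(0,1)$. Condition on $(\omega,D')$, and suppose $\max p_i\le1/2$, $D'\ne I$ and $\Lambda_{I\setminus D'}(v)\le A$. Let $d$ attain $\Lambda_I(v)$. Let $d'$ attain $\Lambda_{I\setminus D'}(v)$, with $d_i'=0$ on $D'$. By (9) with $r=1$, all $|d_i|$ and $|d_i'|$ are at most $A+K$. The vectors
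$$b_i:=\big(d_i'-d_i,\ \ell_i(d_i')\big)\in\mathbb R^{m+1}$$
and their sum therefore have length at most $3A+2K$.

Once $2\max p_i$ is below the corresponding threshold $\eta$, Proposition 4.1 provides $J\supseteq D$ with $|b_J|\le\beta$, with conditional probability at least $1-\beta$. Use $d'$ on $J$ and $d$ elsewhere. This plan vanishes on $D$, its total is within $\beta$ of $v$, and its loss is at most $\Lambda_I(v)+\beta$. One player outside $D$ can absorb the discrepancy, so Proposition 3.1(b) gives
$$\Lambda_{I\setminus D}(v)\le\Lambda_I(v)+K(1+A)\beta.$$
Let $n\to\infty$, then $\beta\to0$, then $A\to\infty$. ■

Write $\bar x:=Ex_I^0$.

PROPOSITION 4.3 (Sensitivity to the cost shocks). *If $|u-\bar x|\le r\sqrt n$, then $E|\nabla_\omega\Gamma(u)|^2\le K_r\sqrt n$.*

*Proof.* The value $V_I^{**}(u)$ is given by (2) with $f_i^{**}$ in place of $f_i$. So $V_I(u)$ and $V_I^{**}(u)$ are both finite and concave in $\omega$. Almost everywhere, their gradients are minus the respective optimal plans.

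Write either plan as $(x_i^0+d_i)$, and put $\Lambda:=\Lambda_I(u-x_I^0)$. In both cases $\sum_i\psi_i^*(d_i)\le\Lambda$. Use (9) with radii $1$ and $n^{-1/2}$, together with (10), to get
$$\max_i|d_i|\le\Lambda+K,\qquad\sum_i|d_i|\le\sqrt n\,\Lambda+K(\sqrt n+W_I).$$
By (7), (8) and (11), $\|\Lambda\|_2\le K_r$. Hence $E\sum_i|d_i|^2\le K_r\sqrt n$ for each plan. The terms $x_i^0$ cancel in the difference of the two gradients. ■

Let $\chi$ be the density of $N(0,\varepsilon\sigma^2\mathrm{Id})$, and define the *averaged gap*
$$g(w):=\int\Gamma(\bar x+\sqrt n\,w')\,\chi(w'-w)\,dw'.$$
By Proposition 3.2, $g$ and its derivatives of order at most three are bounded by $K_\varepsilon$.

THEOREM 4.1 (The averaged gap is asymptotically flat). *Along a convergent sequence, $\nabla g\to0$ and $\nabla^2g\to0$ locally uniformly, in probability.*

*Proof.* Let $z:=(x_I^0-\bar x)/\sqrt n$, which is bounded in probability by (7). It suffices to prove that

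$$g(z+Hh)\approx g(z)\quad\text{for each }h\in\mathbb R^m. \tag{12}$$

Indeed, the bound on $\nabla g$ makes (12) locally uniform in $h$. Finite differences and the bounds on the higher derivatives then give the assertion around $z$, hence on every bounded set.

*A coupling.* Let $s:=n^{-1/3}$, which is less than $\sigma$ for large $n$, and let $h_n:=n^{-1/6}h$. Realize
$$\omega_i=\omega_i^\circ+sG_i,\qquad\omega_i'=\omega_i^\circ+sG_i',\qquad\omega_i''=\omega_i'+h/\sqrt n.$$
Here $\omega_i^\circ\sim N(0,(\sigma^2-s^2)\mathrm{Id})$ is independent of $(G_i,G_i')$, and different players are independent. The vectors $G_i,G_i'$ are standard Gaussian, coupled so that $G_i=G_i'+h_n$ with maximal probability.

Put $D:=\{i:\omega_i\ne\omega_i''\}$. Then
$$P(i\in D\mid\omega_i^\circ,G_i)=\big(1-e^{\langle G_i,h_n\rangle-|h_n|^2/2}\big)_+\le|h_n||G_i|+|h_n|^2/2,$$
and the same bound holds with $G_i'$ in place of $G_i$. Since $E\max_i|G_i|=O(\sqrt{\log n})$, the set $D$ satisfies the hypothesis of Proposition 4.2 both given $\omega$ and given $\omega'$.

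Mark objects evaluated at $\omega'$ or $\omega''$ with the corresponding primes, keeping $\bar x$ unchanged.

*Comparing $\omega$ with $\omega''$.* The shocks $\omega''$ describe the game with costs $f_i-\langle h/\sqrt n,\cdot\rangle$ and centered shocks $\omega'$. By Proposition 3.1(c), those games form a convergent sequence with the same $H$. Off $D$ we have $\ell_i=\ell_i''$. Two applications of Proposition 4.2 give, for each $w$,
$$\Lambda_I(\sqrt n\,w)\approx\Lambda_{I\setminus D}(\sqrt n\,w)=\Lambda''_{I\setminus D}(\sqrt n\,w)\approx\Lambda_I''(\sqrt n\,w).$$
By Proposition 3.4, both convex parts in (8) tend to $Q(w)$. Therefore
$$\Gamma(\bar x+\sqrt n(z+w))\approx\Gamma''(\bar x+\sqrt n(z''+w)).$$
These quantities are bounded, so integration against $\chi(w)$ gives $g(z)\approx g''(z'')$.

*Comparing $\omega''$ with $\omega'$.* A common shift of all marginal costs adds the same linear function to $V_I$ and $V_I^{**}$. Hence $g''=g'$.

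*Comparing $\omega'$ with $\omega$.* The Gaussian Poincaré inequality [4] states that $\operatorname{Var}\Phi(G)\le E|\nabla\Phi(G)|^2$ for locally Lipschitz $\Phi$ and standard Gaussian $G$. Given $\omega^\circ$, the variables $\Gamma(u)$ and $\Gamma'(u)$ have the same law. For $u=\bar x+\sqrt n\,w$ with $w$ fixed, Proposition 4.3 thus yields
$$E|\Gamma(u)-\Gamma'(u)|^2\le4E\operatorname{Var}(\Gamma(u)\mid\omega^\circ)=O(s^2\sqrt n)=O(n^{-1/6}).$$
By dominated convergence and the bounds on the gradients, $g-g'\to0$ locally uniformly in probability.

*The displacement.* We have
$$z''-z=n^{-1/2}\sum_i[\nabla f_i^*(\omega_i'')-\nabla f_i^*(\omega_i)].$$
Its mean tends to $Hh$ by Proposition 3.1(c). The summands are independent, have bounded fourth moments, and vanish off $D$. Since $P(i\in D)\to0$ uniformly in $i$, the variance tends to zero. So $z''\approx z+Hh$.

Altogether,
$$g(z)\approx g''(z'')=g'(z'')\approx g(z'')\approx g(z+Hh),$$
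which is (12). ■

## 5. Exact cores

THEOREM 5.1 (Small shocks yield a nonempty core). *Fix $m\ge1$, $L\ge1$ and $\sigma>0$. There are constants $\varepsilon_0,\alpha,K>0$, and for each $\varepsilon\in(0,\varepsilon_0]$ an integer $N=N(m,L,\sigma,\varepsilon)$, with the following property. In every game (2) with $n\ge N$ players, costs $f_i\in\mathcal F_L$ and arbitrary mean tasks, the imputation (4) satisfies $c_I=C_I$ and*

$$c_S\le C_S-\alpha\sqrt{\frac{|S|}{n}}\Big(1-\frac{|S|}{n}\Big)\qquad\text{for all }S\subseteq I. \tag{13}$$

*In particular, it belongs to the core. The total uplift satisfies $\delta\le R_I\le\delta+K\varepsilon$.*

*Proof.* Subtracting a common linear function $\langle y_0,\cdot\rangle$ from all $f_i$ lowers both $C_S$ and $c_S$ by $\langle y_0,\bar e_S\rangle$. It leaves $R_I$ and $\delta$ unchanged. Since $E\Pi_I$ is smooth and strongly convex, we can choose $y_0$ with $\nabla E\Pi_I(y_0)=\bar e_I$. So assume $\bar x=\bar e_I$.

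We prove the assertions for all sufficiently late members of an arbitrary convergent sequence, with constants depending only on $(m,L,\sigma)$. This suffices, since counterexamples with unbounded $n$ would contain a convergent sequence.

*Step 1: the price.* Put
$$\mu:=(M-\bar e_I)/\sqrt n,\qquad z:=(x_I^0-\bar e_I)/\sqrt n,\qquad F(w):=U(\bar e_I+\sqrt n\,w)+\Pi_I(0).$$
All moments of $\mu$ and $z$ are bounded. By (8),
$$F(w)=F_0(w-z)+g(w),\qquad F_0(w):=\int\Psi_I^*(\sqrt n\,w')\chi(w'-w)\,dw'.$$
The function $F_0$ is convex. By Proposition 3.4, with (11) controlling the tails of the integral,
$$F_0\to Q+\tfrac12\varepsilon\sigma^2\operatorname{tr}H^{-1}$$
together with its first two derivatives, locally uniformly in probability. Theorem 4.1 now gives

$$\sqrt n\,Y=\nabla F(\mu)\approx H^{-1}(\mu-z),\qquad\nabla^2F\to H^{-1}, \tag{14}$$

the latter locally uniformly in probability. Also, by (11),
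$$|\nabla F(\mu)|\le K_\varepsilon(1+|\mu-z|^2+W_I^2/n).$$
So every moment of $\sqrt n\,Y$ is bounded in $n$. It follows that
$$\kappa=E\langle\sqrt n\,Y,\xi_I/\sqrt n\rangle\to(1-\varepsilon)\sigma^2\operatorname{tr}H^{-1}.$$

Next, $Eg(\mu)=\delta$ and $\Pi_I(Y)=\Pi_I(0)+\langle Y,x_I^0\rangle+\Psi_I(Y)$. Hence
$$R_I-\delta=E\big[F_0(\mu-z)-\langle\sqrt n\,Y,\mu-z\rangle+\Psi_I(Y)\big]\to\tfrac12\varepsilon\sigma^2\operatorname{tr}H^{-1}.$$
Here we used (14) and Proposition 3.4, while (10) and (11) give uniform integrability. This proves the assertion about $R_I$.

Since $\delta\le K$, there are constants $\alpha_2,K_2$, independent of $\varepsilon\le1/4$, such that eventually $\kappa\ge\alpha_2$ and $R_I\le K_2$. Set
$$\theta_0:=\min\Big\{\frac14,\Big(\frac{\alpha_2}{4K_2}\Big)^2\Big\},\qquad\varepsilon_0:=\frac{\theta_0}{4},$$
and let $\varepsilon\le\varepsilon_0$.

*Step 2: small coalitions.* If $\theta\le\theta_0$, Proposition 2.1 gives
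$$R_S-\theta R_I\ge\sqrt\theta\,\big(\alpha_2/2-\sqrt\theta K_2\big)\ge\alpha_2\sqrt\theta/4.$$
By (5), this is (13).

*Step 3: a supporting paraboloid.* Define
$$B(w):=F(\mu+w)-F(\mu)-\langle\nabla F(\mu),w\rangle.$$
As $F_0$ is convex and $\nabla^2g$ is bounded, $B(w)\ge-K_\varepsilon|w|^2$ always. We claim that, for a constant $\alpha_3$ independent of $\varepsilon$, the event
$$\mathcal G:=\{B(w)\ge\alpha_3|w|^2\text{ for all }w\in\mathbb R^m\}$$
has probability tending to one.

Choose $\alpha_3$, depending only on $(m,L,\sigma)$, so that $H^{-1}\ge4\alpha_3\mathrm{Id}$ and the lower bound in (11) holds with $\alpha=2\alpha_3$. By Jensen's inequality and $g\ge0$,
$$F(\mu+w)\ge2\alpha_3|\mu+w-z|^2-KW_I^2/n.$$
The quantities $\mu$, $z$, $W_I$, $F(\mu)$ and $\nabla F(\mu)$ are bounded in probability. Given $\beta>0$, there is therefore an $r$, independent of $n$, such that with probability at least $1-\beta$ the required inequality holds for all $|w|\ge r$. On $|w|\le r$ it holds with probability tending to one, by (14) and Taylor's formula. The claim follows.

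*Step 4: large coalitions.* Let $\theta_0\le\theta<1$, and take $v$ from (6). Since $\theta-\varepsilon(1+\theta)\ge\theta_0/2$,

$$E|v|^2\ge\tau\ge\sigma^2\theta_0|T|/2. \tag{15}$$

Put $\bar v:=Ex_T^0-\bar e_T$, a deterministic vector. Then
$$v-\bar v=[x_T(Y)-x_T^0]+[x_T^0-Ex_T^0]-\frac{|T|}{\sqrt n}\mu+\sqrt\tau\,G.$$
The estimate (10) holds for all radii at once, so it applies to the random radius $|Y|$:
$$|x_T(Y)-x_T^0|\le\sum_{i\in T}\rho_i(|Y|)\le K(|T||Y|+W_T).$$
Using $\|Y\|_4\le K_\varepsilon/\sqrt n$, (7) and $|T|/\sqrt n\le\sqrt{|T|}$, we obtain $\|v-\bar v\|_4\le K_\varepsilon\sqrt{|T|}$. Together with (15), this gives
$$\|v\|_4\le\|v\|_2+2\|v-\bar v\|_4\le K_\varepsilon\|v\|_2,$$
with a constant independent of $S$.

Proposition 2.2, Step 3 and the Cauchy–Schwarz inequality now yield
$$n(R_S-R_I)\ge nE\,B(v/\sqrt n)\ge\alpha_3E|v|^2-K_\varepsilon E\big[|v|^2\mathbf 1_{\mathcal G^c}\big]\ge\big(\alpha_3-K_\varepsilon P(\mathcal G^c)^{1/2}\big)E|v|^2.$$
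The event $\mathcal G$ does not depend on $S$. So for large $n$ the last bracket exceeds $\alpha_3/2$ for all these coalitions at once. By (15) and $R_I\ge0$,
$$R_S-\theta R_I\ge R_S-R_I\ge\tfrac14\alpha_3\sigma^2\theta_0(1-\theta).$$
In view of (5), this completes (13). ■

The imputation can be collected with a balanced budget in every state. Let player $i$ pay
$$\langle Y,e_i\rangle-f_i^*(Y+\omega_i)+\mathcal L_I(e_I,Y)/n.$$
These payments sum to $V_I(e_I)$ and have means $c_i$.

The Gaussian shocks need only be one component of the uncertainty.

COROLLARY 5.1 (Arbitrary further randomness). *Let $(f_i,\bar e_i)_{i\in I}$ be random, with any joint law, independent of $(\xi,\omega)$. Suppose $f_i\in\mathcal F_L$ almost surely and every $V_S(e_S)$ is integrable. If $n\ge N(m,L,\sigma,\varepsilon_0)$, the game of expected costs has a nonempty core.*

*Proof.* By the Bondareva–Shapley theorem [3], [18], the core is nonempty exactly when $C_I\le\sum_Sw_SC_S$ for all weights $w_S\ge0$ with $\sum_{S\ni i}w_S=1$ for each $i$. Theorem 5.1 gives these inequalities conditionally on $(f_i,\bar e_i)_{i\in I}$. Take expectations. ■

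In particular, the shocks may be correlated and of unequal size, provided they are jointly Gaussian with covariance at least $\sigma^2\mathrm{Id}$.

Two examples delimit the theorem.

EXAMPLE 5.1 (Whole units, continued). Take the data of Example 1.1, so that $f\in\mathcal F_2$ and $f^{**}=\check f$. The convexified problem has an optimal plan with at most one nonintegral output, and $\operatorname{dist}(\cdot,\mathbb Z)$ is subadditive. Therefore
$$V_S=V_S^{**}+\operatorname{dist}(\cdot,\mathbb Z).$$
As $e_I$ is asymptotically uniform modulo one, $\delta\to1/4$.

Normalize so that $Ex_i^0=1/2$. Up to an additive game, the realized cost of $S$ is
$$\Psi_S^*(e_S-x_S^0)+\operatorname{dist}(e_S,\mathbb Z).$$
By Proposition 3.4 and (11), the first term is bounded in $L^1$ and changes by $o(1)$ in $L^1$ when one player is removed from $I$. Give each coalition $I\setminus\{i\}$ the weight $1/(n-1)$. By symmetry, the realized cost of $I$ exceeds their weighted cost by

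$$\operatorname{dist}(e_I,\mathbb Z)-\frac1n\sum_i\operatorname{dist}(e_I-e_i,\mathbb Z)+o_{L^1}(1). \tag{16}$$

By the uniform law of large numbers, the average in (16) is asymptotically at most
$$t_0:=\max_tE\operatorname{dist}(t-e_i,\mathbb Z)<1/2.$$
So the realized core is empty with probability at least $1-2t_0-o(1)$. Theorem 5.1 therefore cannot be obtained by averaging realized core elements.

*Task shocks cannot be omitted.* If only the cost shocks are kept, (16) remains valid. For odd $n$ its expectation is $1/2+o(1)$. The game of expected costs then has an empty core for all large odd $n$. ■

EXAMPLE 5.2 (Cost shocks cannot be omitted). Let $m=2$, set $\omega=0$, and keep the task shocks. For $n$ divisible by $100$, give every player the cost
$$f(x)=\min\{1,800\operatorname{dist}(x,A)\}+(|x|^2-16)_+,$$
where
$$A:=\{(0,0),(0,1)\}\cup\big(\{(1,0),(1,1)\}+[0,1/n]^2\big).$$
Then $f\in\mathcal F_{808}$ for every $n$. The sum of $k$ copies of $A$ is
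$$A_k=\bigcup_{j,l\in\{0,\dots,k\}}\big((j,l)+[0,j/n]^2\big).$$
For $|S|=k$ and $u\in[0,k]^2$,
$$V_S(u)=\min\{1,800\operatorname{dist}(u,A_k)\}.$$
Subadditivity gives the lower bound, and letting one player absorb the residual gives the upper bound.

Suppose $\bar e_S/n=(t,t')$ is a fixed interior point of $[0,\theta]^2$, with $\theta$ fixed. Then $e_S$ is concentrated within $o(n)$ of its mean and is asymptotically uniform modulo $\mathbb Z^2$. Values outside $[0,k]^2$ contribute exponentially little. So $C_S$ tends to a number between $1-t^2-0.01$ and $1-t^2$.

Split $I$ into $100$ equal blocks. In half of them put $\bar e_i=(\frac12+25,\frac12)$, and in the others put $\bar e_i=(\frac12-25,\frac12)$. The grand coalition has $t=1/2$, so $\lim C_I\ge0.74$. The complements of the blocks have $t=0.245$ or $t=0.745$. With weights $1/99$ they form a balanced family whose limiting cost is at most
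$$\tfrac{50}{99}\big(2-0.245^2-0.745^2\big)<0.70.$$
The minimal deficit thus exceeds $0.04$ for all large such $n$, whatever the value of $\sigma>0$. ■

## 6. Conclusion

For costs in $\mathcal F_L$, exact coalitional stability requires neither convex costs nor a vanishing duality gap. It is enough that the players are numerous and that they agree before small independent Gaussian shocks to their tasks and marginal costs are revealed. The smoothed aggregate cost then has, with high probability, the supporting hyperplane that the realized cost may lack. The gap can be collected from the players themselves, in equal shares.

The proof gives no useful numerical value for $N$. It also leaves open the cases of shocks with no Gaussian component and of utility that is not transferable.
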